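\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
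\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Exact change of variable formulas for semimartingales\\ and utility maximisation in business time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every $\R^d$-valued semimartingale on a finite horizon is, on an extension of the probability space, a time-changed continuous local martingale with exactly the same stochastic integrals. A process that is predictable in the original filtration is integrable w.r.t.\ the semimartingale if and only if its time-change is It\^o integrable, and then the two integrals agree. For $d=1$ the local martingale can be taken to be a Brownian motion, which strengthens Monroe's theorem. The result comes with a two-sided estimate whose constant is linear in $d$, and this order is optimal.
As an application we consider maximising expected utility from terminal wealth in a semimartingale market, under the standard conditions of convex duality. We show that the jumps of the price can be filled in continuously, in a way that depends on the utility and the initial wealth, so that trading in the resulting continuous market gives the same value and the same optimal strategy. No special form of the drift is required.
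\end{abstract}

\section{Introduction}

A \emph{time-change} $\Lambda$ converts calendar time $t$ into business time $\Lambda_t$. By a theorem of Monroe \cite{Mon78}, every real semimartingale $S$ starting at zero has the law of a time-changed Brownian motion $W_\Lambda$. One may therefore hope that integration w.r.t.\ $S$ is It\^o integration read on another clock, that is,
\begin{equation}\label{eq:intro}
\int_0^t\nu_s\,\ud S_s=\int_0^{\Lambda_t}\nu_{\Gamma_r}\,\ud W_r ,
\end{equation}
where $\Gamma$ is the generalised inverse of $\Lambda$. The classical formulas of this type ask the integrator to be constant on each interval $[\Lambda_{t-},\Lambda_t]$, see \cite{Jac79,Kob11}. For Brownian motion this rules out jumps of $\Lambda$. Kusuoka \cite{Kus10} obtained \eqref{eq:intro} for deterministic $\Lambda$ with finitely many jumps. Di Nunno, Haferkorn, Khedher and Vanmaele \cite{DHKV24} extended it to independent random $\Lambda$ with finitely many jumps, for square-integrable integrands that are continuous functionals of the past.

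\medskip
Our motivation is the programme of \cite{DHKV24}, which uses \eqref{eq:intro} to move an investment problem with jumps into a continuous setting. Two obstacles appear when one tries to do this for a general price process. The first concerns the domain of the formula. Optimal strategies are usually unbounded, and the right-hand side of \eqref{eq:intro} needs $\int_0^T\nu^2\,\ud\Lambda<\infty$. This can fail for $S$-integrable $\nu$, even for a minimal embedding of a bounded martingale (Example \ref{ex:notexact}). The second obstacle is that an investor who trades in business time can rebalance during a jump, and so may do strictly better (Example \ref{ex:gap}). We show that a suitable choice of the embedding removes both obstacles.

\medskip
Our \emph{first main contribution} is Theorem \ref{thm:main}. For every $\R^d$-valued semimartingale $S$ on $[0,T]$, in an arbitrary filtration $\FF$, we construct on an extension a continuous local martingale $X$ and a time-change $\Lambda$ with $S=S_0+X_\Lambda$ and with the following property. Put $C=\langle X\rangle_\Lambda$. Then for \emph{every} $\FF$-predictable $\nu$,
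\[
\nu\text{ is $S$-integrable}\quad\Longleftrightarrow\quad\int_0^T\nu_t^\top\,\ud C_t\,\nu_t<\infty\ \text{ a.s.},
\]
and in that case \eqref{eq:intro} holds with $X$ in place of $W$. The correspondence preserves the \'Emery topology and non-negative supermartingales. When $d=1$ one can take $X=W$ and $C=\Lambda$. Up to a factor of order $d$, the clock $C$ is the shortest possible for all integrands at once (Corollary \ref{cor:short}). The factor $d$ in our main estimate is of optimal order, and for countably many semimartingales the \'Emery topology cannot always be preserved (Theorem \ref{thm:sharp}).

\medskip
The embedding theorems in \cite{Mon72,Mon78,GU16}, and the recent study of regenerative embeddings in \cite{VW26}, concern the law of a real process and not its space of integrands. The control processes of \cite{MP80} give a pathwise condition that is sufficient for integrability. Necessary and sufficient conditions are known in terms of the characteristics of $S$, see \cite{KW92,SC02}, but they involve a truncated drift that depends nonlinearly on $\nu$. We are not aware of an earlier embedding that preserves all integrals, even for $d=1$.

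Our proof follows Monroe's scheme of discretising and passing to a limit. The new ingredient is a one-period embedding that is economical for all linear functionals simultaneously (Lemma \ref{lem:one}). For a single real variable, the idea of revealing small values first goes back to Davis \cite{Dav80} and Perkins \cite{Per86}.

\medskip
Our \emph{second main contribution} concerns utility from terminal wealth. Power utility under continuous clocks is studied, e.g., in \cite{KMK10,AGHH26}. For clocks with jumps, \cite{DHKV24} bounds the value by that of a problem in business time, and states equality for power and logarithmic utility under restrictions on the drift. Its authors ask whether some larger filtration gives equality without such restrictions. In Theorem \ref{thm:utility} we take any market and utility for which the conclusions of the duality theorem of Kramkov and Schachermayer \cite{KS99} hold. We construct a continuous market in business time in which all the original strategies remain admissible and
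\[
\sup_{\nu\in\A_\FF}J(\nu)=\sup_{\tilde\nu\in\tilde\A_\HH}J_\HH(\tilde\nu).
\]
Here $J$ and $J_\HH$ are the expected utilities in the two markets, and $\tilde\A_\HH$ contains all admissible strategies in business time, including those that trade during jumps. This answers a version of their question in which the embedding may be chosen together with the filtration. Our embedding depends on the utility and on the initial wealth, and its clock is in general not independent of the noise. The result is related in spirit to fictitious completion \cite{HP91,KLSX91}, but it adds trading dates instead of assets.

\medskip
The paper is structured as follows. Section \ref{S2} sets the framework and collects elementary estimates. In Section \ref{S3} we prove the change of variable theorem and the optimality of its order in $d$. Section \ref{S4} treats utility maximisation. The proofs of the auxiliary results of Section \ref{S2} are in the Appendix.

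\section{Framework, embeddings and the generalised inverse}\label{S2}

Fix $T>0$ and a filtered probability space $(\Omega,\F,\FF,\PP)$ that satisfies the usual conditions, with $\FF=(\F_t)_{0\le t\le T}$ and $\F=\F_T$. Let $S$ be an $\R^d$-valued semimartingale. We write $L(S,\FF)$ for the predictable processes that are $S$-integrable in the sense of vector stochastic integration \cite{SC02}, and $\nu\cdot S$ for the integral process. Integrals start at zero, and the value of an integrand at time $0$ plays no role. Let $\DD$ be the set of dyadic multiples of $T$ in $[0,T]$. The space $\E$ of \emph{elementary integrands} is spanned by the processes $\xi\ind_F\ind_{(s,t]}$ with $\xi\in\R^d$, $s<t$ in $\DD$ and $F\in\F_s$.

\subsection{The size of a semimartingale}

For a real semimartingale $Y$ with $Y_0=0$ we put
\[
\|Y\|=\sup_K\EE\big[2\wedge|(K\cdot Y)_T|\big],\qquad
\chi(Y)=\sup_K\big|1-\EE\big[e^{\mathrm{i}(K\cdot Y)_T}\big]\big|,
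\]
where $K$ runs over the real predictable processes with $|K|\le1$. The functional $\|\cdot\|$ defines the \'Emery topology \cite{Eme79}. We use the following properties.
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item\label{P1} Clearly $|\chi(Y)-\chi(Y')|\le\|Y-Y'\|$, and $\chi(K\cdot Y)\le\chi(Y)$ for $|K|\le1$. Use the integrands $uK$, integrate over $u\in[0,1]$ and recall that $1-x^{-1}\sin x\ge(1\wedge x^2)/7$. This gives
\begin{equation}\label{eq:seven}
\EE\big[1\wedge(K\cdot Y)_T^2\big]\le7\chi(Y).
\end{equation}
Hence $\chi(Y)\le\|Y\|\le2\sqrt{7\chi(Y)}$, so $\chi$ also defines the \'Emery topology.
\item\label{P2} The \'Emery topology is a vector space topology, and the dominated convergence theorem for stochastic integrals holds in it. A predictable $\nu$ lies in $L(S,\FF)$ if and only if $(\nu\ind_{\{|\nu|\le n\}})\cdot S$ is a Cauchy sequence, and the limit is then $\nu\cdot S$. See \cite{Eme79,CMS80,Mem80,SC02}.
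\item\label{P3} A class that contains $\E$ and is closed under uniformly bounded pointwise limits contains all bounded predictable processes. To see this, apply the monotone class theorem to one set $B_j$ at a time in $\sum_j\xi_j\ind_{B_j}$. With \ref{P2}, it follows that $\{\mu\cdot S:\mu\in\E\}$ is dense in $\{\nu\cdot S:\nu\in L(S,\FF)\}$.
\end{enumerate}

For a real continuous local martingale $L$ that starts at zero and is stopped at a finite stopping time, we put
\[
\rho(L)=\EE\big[1\wedge\langle L\rangle_\infty\big].
\]

\begin{lemma}\label{lem:elem}\hfill
\begin{enumerate}[label=\roman*)]
\item We have $\rho(L+L')\le2\rho(L)+2\rho(L')$, $\EE[1\wedge\sup_rL_r^2]\le5\rho(L)$ and $|1-\EE[e^{\mathrm{i}L_\infty}]|\le\frac52\rho(L)$. If $L$ is bounded, then $\rho(L)\le2\EE|L_\infty|$.
\item Let $a_1,\dots,a_n$ be $[0,1]$-valued and adapted to a filtration $(\G_k)$, and let $a_k'=\EE[a_k\mid\G_{k-1}]$. Then each of $\EE[1\wedge\sum_k a_k]$ and $\EE[1\wedge\sum_k a_k']$ is at most three times the other.
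\item If $\Sigma$ is a positive semidefinite matrix and $\xi$ is a vector of independent symmetric signs, then $\EE[1\wedge\xi^\top\Sigma\xi]\ge\frac14(1\wedge\tr\Sigma)$.
\end{enumerate}
\end{lemma}

We also need the well known invariance of self-financing portfolios under a change of num\'eraire.

\begin{lemma}\label{lem:num}
Let $P$ be a vector semimartingale, let $\vartheta$ be $P$-integrable, and suppose that $V=x+\vartheta\cdot P$ satisfies $V_t=\vartheta_t^\top P_t$ for $t>0$. Then for every real semimartingale $\beta$, the process $\vartheta$ is $\beta P$-integrable and $\beta V=\beta_0x+\vartheta\cdot(\beta P)$.
\end{lemma}

\subsection{Embeddings}

An \emph{extension} of $(\Omega,\F,\PP)$ is a product space with a probability measure $\bar\PP$ whose first marginal is $\PP$. Objects defined on $\Omega$ keep their names on the extension, and we keep the symbol $\EE$.

\begin{definition}\label{def:emb}
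An \emph{embedding} $(X,\Lambda)$ of $S$ consists of an extension with a filtration $\HH=(\Hh_r)_{r\ge0}$ satisfying the usual conditions, a continuous $\R^d$-valued $\HH$-semimartingale $X$, and an increasing right-continuous family $(\Lambda_t)_{0\le t\le T}$ of finite $\HH$-stopping times, such that $X_0=0$, $\Lambda_0=0$ and
\[
S_t=S_0+X_{\Lambda_t},\qquad\F_t\subseteq\hat\Hh_t:=\Hh_{\Lambda_t},\qquad0\le t\le T.
\]
We always regard $X$ as stopped at $\Lambda_T$. If $X$ is a local martingale, we speak of a \emph{martingale embedding}.
\end{definition}

The \emph{generalised inverse} of $\Lambda$ is $\Gamma_r=T\wedge\inf\{t:\Lambda_t\ge r\}$. For $0<r\le\Lambda_T$ we have
\begin{equation}\label{eq:inverse}
s<\Gamma_r\le t\quad\Longleftrightarrow\quad\Lambda_s<r\le\Lambda_t .
\end{equation}
For a martingale embedding we put $C_t=\langle X\rangle_{\Lambda_t}$ and define, path by path,
\[
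Q(\nu)=\int_{(0,T]}\nu_t^\top\,\ud C_t\,\nu_t\in[0,\infty].
\]
One half of the change of variable formula holds for every embedding.

\begin{proposition}\label{prop:easy}
Let $(X,\Lambda)$ be an embedding of $S$ and let $\nu$ be $\FF$-predictable. Then $\nu\circ\Gamma$ is $\HH$-predictable. If $\nu\circ\Gamma\in L(X,\HH)$, then $\nu\in L(S,\FF)$ and
\begin{equation}\label{eq:cov}
\int_0^t\nu_s\,\ud S_s=\int_0^{\Lambda_t}\nu_{\Gamma_r}\,\ud X_r,\qquad0\le t\le T.
\end{equation}
For a martingale embedding, $\nu\circ\Gamma\in L(X,\HH)$ if and only if $Q(\nu)<\infty$ a.s. In that case $Q(\nu)=\langle(\nu\circ\Gamma)\cdot X\rangle_\infty$ and $\chi(\nu\cdot S)\le\frac52\EE[1\wedge Q(\nu)]$.
\end{proposition}

\begin{definition}
An embedding is \emph{exact} if $\nu\circ\Gamma\in L(X,\HH)$ for every $\nu\in L(S,\FF)$.
\end{definition}

\begin{example}\label{ex:notexact}
Let $W$ be a Brownian motion and $t_k=T(1-2^{-k})$, $k\ge1$. Let $\Lambda$ increase only by jumps at the times $t_k$. During the $k$-th jump, let the increment of $W$ run first to $\{\pm4^{-k}\}$ and then to $\{0,\pm2^{-k}\}$. Then $|W|\le1$ on $[0,\Lambda_T]$, so the stopping times $\Lambda_t$ are finite and minimal in the sense of \cite{Mon72}. The bounded martingale $S=W_\Lambda$ moves at $t_k$ with probability $2^{-k}$. It thus moves only finitely often, and every predictable process is $S$-integrable. However, for $\nu=\sum_k4^k\ind_{\{t_k\}}$ the variable $Q(\nu)$ dominates an infinite sum of independent copies of the exit time of $W$ from $(-1,1)$. So $Q(\nu)=\infty$ a.s., and the embedding is not exact.
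\end{example}

\section{Exact change of variable formulas}\label{S3}

Throughout, $c=5\cdot10^4$. We have not tried to optimise this number.

\begin{theorem}\label{thm:main}
Every $\R^d$-valued semimartingale $S$ on $[0,T]$ has a martingale embedding $(X,\Lambda)$ with the following properties.
\begin{enumerate}[label=\roman*)]
\item The embedding is exact. Thus an $\FF$-predictable $\nu$ belongs to $L(S,\FF)$ if and only if $Q(\nu)<\infty$ a.s., and then \eqref{eq:cov} holds.
\item For every $\nu\in L(S,\FF)$,
\begin{equation}\label{eq:main}
\tfrac25\,\chi(\nu\cdot S)\le\EE\big[1\wedge Q(\nu)\big]\le c\,d\,\chi(\nu\cdot S).
\end{equation}
\item For $x>0$ and $\nu\in L(S,\FF)$, the process $x+\nu\cdot S$ is a non-negative supermartingale if and only if $x+(\nu\circ\Gamma)\cdot X\ge0$.
\item We have $\Lambda_t=t+\tr C_t$, and every $\FF$-martingale is a martingale for $\hat\HH=(\hat\Hh_t)$.
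\end{enumerate}
\end{theorem}

By iv), the time-change is strictly increasing and reveals nothing about the future of $\FF$. By ii), $\nu^n\cdot S\to0$ in the \'Emery topology if and only if $Q(\nu^n)\to0$ in probability. We prove the theorem first approximately for one period, then approximately for finite filtrations, and finally pass to a limit.

\subsection{One period}

For a real number $y$ we write $\bar y=(y\wedge1)\vee(-1)$. For a function $y$ on a finite probability space $(I,p)$ we put
\[
\Phi(y)=\EE_p[\bar y^2]+\big|\EE_p[\bar y]\big|.
\]
This is the functional of the three-series theorem, on which the description of integrands in \cite{KW92} is also based. The next lemma treats two spaces of functions at once. The second one is needed only for part iii) of Theorem \ref{thm:main}.

\begin{lemma}\label{lem:one}
Let $(I,p)$ be a finite probability space with positive weights. For $l=1,2$, let $E_l\subseteq\R^I$ be a linear space of dimension at most $d_l$, where $d_l\ge1$. Let $\eps>0$ and let $B$ be a Brownian motion on $[0,1]$. There are a $\sigma(B)$-measurable random element $\iota$ of $I$ with law $p$, and a linear map $y\mapsto N^y$ from $\R^I$ to the bounded continuous martingales of $B$ that start at zero, such that
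\begin{enumerate}[label=\alph*)]
\item outside one event of probability at most $\eps$, $N_1^y=y(\iota)$ for all $y$;
\item $N_1^y\ge y(\iota)$ whenever $\EE_p[y]\le0$;
\item $\rho(N^y)\le88\,d_l\,\Phi(y)+9\eps$ for all $y\in E_l$, $l=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decreasing $\eps$, we may assume $\eps=2^{-J}\le\min_ip_i$ for an integer $J\ge1$.

\emph{Step 1: an ordering of $I$.} For $l=1,2$ and $1\le j\le J$ let
\[
K_{l,j}=\big\{y\in E_l:\ p(|y|>1)\le2^{-j}/(4d_l)\big\}.
\]
We claim that there is a set $I_{l,j}\subseteq I$ such that
\begin{equation}\label{eq:exceptional}
p(I_{l,j})\le2^{-j}/4\qquad\text{and}\qquad|y|\le d_l\ \text{ on }I\setminus I_{l,j}\ \text{ for all }y\in K_{l,j}.
\end{equation}
This is trivial if $E_l=\{0\}$. Otherwise we argue as in Auerbach's lemma. For $R\ge1$, the set $K^R=\{y\in K_{l,j}:\max|y|\le R\}$ is compact, because $y\mapsto p(|y|>1)$ is lower semicontinuous. It also contains a neighbourhood of $0$ in $E_l$. Among the bases of $E_l$ contained in $K^R$, choose one, $(y_k)$, whose determinant has maximal modulus. By Cramer's rule every $y\in K^R$ equals $\sum_ka_ky_k$ with $|a_k|\le1$. Hence the set $\bigcup_k\{|y_k|>1\}$ satisfies \eqref{eq:exceptional} for all $y\in K^R$. Since $I$ has finitely many subsets, one of them works for arbitrarily large $R$. This proves the claim.

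The sets $I_j=\bigcup_{k\ge j}(I_{1,k}\cup I_{2,k})$ decrease in $j$, and $p(I_j)\le2^{-j}$. Order $I$ so that each $I_j$ is an initial segment. Let $f:(0,1]\to I$ run through $I$ in this order, taking the value $i$ on a left-open, right-closed interval of length $p_i$. Then $f$ is constant on $(0,\eps]$, and
\begin{equation}\label{eq:order}
|y(f(u))|\le d_l\qquad\text{for }u>2^{-j}\text{ and }y\in K_{l,j}.
\end{equation}

\emph{Step 2: the martingales.} For $1\le j\le J$ let $\eta_j$ be a function of $B_{j/J}-B_{(j-1)/J}$ that is uniform on $(0,1)$. Let $\kappa$ be the first $j$ with $\eta_j>1/2$, and let $\kappa=J$ if there is none. Then $\eta=2^{1-\kappa}\eta_\kappa$ is uniform on $(0,1)$. Put $\iota=f(\eta)$, and let $N^y$ be the continuous martingale with the centred terminal value
\[
N_1^y=y(\iota)-\eps^{-1}\,\EE_p[y]\,\ind_{\{\eta\le\eps\}}.
\]
Properties a) and b) are immediate.

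Let $h=2^{-j}$ with $1\le j\le J$. At time $j/J$ the event $\{\eta>h\}$ is known. On this event $\eta$ is known too, so $N^y$ stays constant afterwards. On its complement, $\eta$ is conditionally uniform on $(0,h)$ if $j<J$, and $N_1^y$ is constant if $j=J$. In both cases $N^y_{j/J}$ is constant on the complement. As it has mean zero,
\begin{equation}\label{eq:stage}
N^y_{j/J}=y(\iota)\ind_{\{\eta>h\}}-h^{-1}\,\EE\big[y(\iota)\ind_{\{\eta>h\}}\big]\ind_{\{\eta\le h\}}.
\end{equation}

\emph{Step 3: the estimate.} Fix $y\in E_l$ and let $q=p(|y|>1)$, so that $q\le\Phi(y)$. If $q>1/(8d_l)$, then c) holds because $\rho\le1$. Otherwise let $j\le J$ be the largest index with $y\in K_{l,j}$, and let $h=2^{-j}$. Then $h\le\eps+8d_lq$. Write $N^y_{j/J}=\zeta_1+\zeta_2$, where
\[
\zeta_1=\bar y(\iota)\ind_{\{\eta>h\}}-m,\qquad m=\EE\big[\bar y(\iota)\ind_{\{\eta>h\}}\big].
\]
Both summands are centred. We have $\EE[\zeta_1^2]\le\EE_p[\bar y^2]$ and $|m|\le|\EE_p[\bar y]|+h$. By \eqref{eq:order}, $\EE[|y(\iota)-\bar y(\iota)|\ind_{\{\eta>h\}}]\le d_lq$. So \eqref{eq:stage} gives $\EE|\zeta_2|\le2(|m|+d_lq)$.

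After time $j/J$ the martingale $N^y$ moves with probability at most $h$. Applying Lemma \ref{lem:elem} i) to the martingales closed by $\zeta_1$ and $\zeta_2$, we get
\[
\rho(N^y)\le h+2\EE[\zeta_1^2]+4\EE|\zeta_2|\le8\Phi(y)+9h+8d_lq\le88\,d_l\,\Phi(y)+9\eps.\qedhere
\]
\end{proof}

\subsection{Finite filtrations}

Let $\pi=\{0=t_0<\dots<t_n=T\}$ and let $\GG=(\G_t)_{t\in\pi}$ be an increasing family of finite sub-sigma-algebras of $\F$. Atoms of probability zero are ignored. Let $\mathcal Y$ be the space of real $\GG$-adapted processes $(Y_t)_{t\in\pi}$ with $Y_0=0$. We identify a $\GG$-predictable sequence $(K_k)$ with the process $\sum_kK_k\ind_{(t_{k-1},t_k]}$, and we write $\chi_\GG$ for the functional $\chi$ computed with these integrands. For $Y\in\mathcal Y$ with increments $y_k=Y_{t_k}-Y_{t_{k-1}}$, put
\[
v_k=\EE[\bar y_k^2\mid\G_{t_{k-1}}],\qquad b_k=\EE[\bar y_k\mid\G_{t_{k-1}}],\qquad\Phi_k=v_k+|b_k|.
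\]

\begin{lemma}\label{lem:sum}
For every $Y\in\mathcal Y$ we have $\EE[1\wedge\sum_k\Phi_k]\le183\,\chi_\GG(Y)$.
\end{lemma}

\begin{proof}
Write $\chi=\chi_\GG(Y)$. Average \eqref{eq:seven} over deterministic signs $K_k$ and apply Lemma \ref{lem:elem} iii) to the matrix $(y_jy_k)$. This gives $\EE[1\wedge\sum_k y_k^2]\le28\chi$. By Lemma \ref{lem:elem} ii), $\EE[1\wedge\sum_k v_k]\le84\chi$.

Next let $K_k\in\{-1,1\}$ be the sign of $b_k$ as long as all the earlier sums $\sum_{i\le j}K_iy_i$, $j<k$, lie in $[-\frac12,\frac12]$, and let $K_k=0$ afterwards. Put $G=\sum_kK_ky_k$ and $G'=\sum_kK_k\bar y_k$. On $\{|G|\le\frac12\}$ no sum has left the interval, so $|K_k|=1$ and $|y_k|\le1$ for all $k$, and $G'=G$. On $\{|G|>\frac12\}$ we have $|G'|\le\frac32$. In both cases $|G'-\sin G|\le10(1\wedge G^2)$. Since $|\EE[\sin G]|\le\chi$, inequality \eqref{eq:seven} yields
\[
\EE\Big[1\wedge\sum_k|b_k|\Big]\le\EE\Big[\sum_kK_kb_k\Big]+\PP\big(|G|>\tfrac12\big)=\EE[G']+\PP\big(|G|>\tfrac12\big)\le71\chi+28\chi .
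\]
Adding the two estimates proves the lemma.
\end{proof}

\begin{proposition}\label{prop:tree}
Let $\eps>0$ and, for $l=1,2$, let $Z^l$ be a $\GG$-adapted process with values in $\R^{d_l}$. There are an extension of $(\Omega,\F,\PP)$ with a filtration $(\B_t)_{0\le t\le T}$, and a linear map $Y\mapsto N^Y$ from $\mathcal Y$ to the bounded continuous $(\B_t)$-martingales that start at zero, such that
\begin{enumerate}[label=\alph*)]
\item for $t\in\pi$ we have $\G_t\subseteq\B_t$, and $\EE[\psi\mid\F]$ is $\G_t$-measurable for each bounded $\B_t$-measurable $\psi$;
\item outside one event of probability at most $\eps$, $N^Y_t=Y_t$ for all $t\in\pi$ and $Y\in\mathcal Y$;
\item $N^{K\cdot Y}=K\cdot N^Y$ for $\GG$-predictable $K$;
\item $1+N^Y\ge0$ whenever $1+Y$ is a non-negative $\GG$-supermartingale;
\item $\rho(N^Y)\le c\,d_l\,\chi_\GG(Y)+\eps$ whenever $Y=K\cdot Z^l$ for a $\GG$-predictable $\R^{d_l}$-valued $K$.
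\end{enumerate}
\end{proposition}

\begin{proof}
On an auxiliary space $(\Omega',\PP')$ take a Brownian motion $B$ and an independent random atom $\iota_0$ of $\G_0$, distributed according to $\PP$. Let $(\B_t)$ be the augmented filtration generated by $\iota_0$ and $B$.

Suppose that the random atom $\iota_{k-1}$ of $\G_{t_{k-1}}$ has been defined. Let $I$ be the set of atoms of $\G_{t_k}$ inside it, with their conditional probabilities. Increments of $\GG$-adapted processes over $[t_{k-1},t_k]$ are then functions on $I$. Let $E_l$ be spanned by the coordinates of the increment of $Z^l$. Apply Lemma \ref{lem:one} with $\eps'=\eps/(27n)$ to the rescaled increments of $B$ on $[t_{k-1},t_k]$. This gives an atom $\iota_k$. On this interval we let $N^Y-N^Y_{t_{k-1}}$ be the martingale associated with $y_k$.

The atom $\iota_n$ has the same law as the atom $[\omega]$ of $\G_T$ that contains $\omega$. We equip $\Omega\times\Omega'$ with the measure $\PP(\ud\omega)\,\PP'(\ud\omega'\mid\iota_n=[\omega])$, whose marginals are $\PP$ and $\PP'$, and we complete $(\B_t)$. Almost surely $\omega\in\iota_k$, so $\G_{t_k}\subseteq\B_{t_k}$. The conditional law of $\iota_n$ given $\B_{t_k}$ depends only on $\iota_k$, and $\iota_k$ is a function of $\iota_n$. Hence $\EE[\psi\mid\F]=\EE[\psi\mid\iota_n]=\EE[\psi\mid\iota_k]$ for bounded $\B_{t_k}$-measurable $\psi$. This is a).

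Property b) follows from Lemma \ref{lem:one} a), and c) from linearity. In the situation of d), Lemma \ref{lem:one} b) gives $N^Y_T\ge Y_T\ge-1$, and $N^Y$ is a martingale. For e), let $\delta_k$ be the increment of $\langle N^Y\rangle$ over $[t_{k-1},t_k]$. Then $\EE[1\wedge\delta_k\mid\B_{t_{k-1}}]\le88d_l\Phi_k+9\eps'$. Lemmas \ref{lem:elem} ii) and \ref{lem:sum} give
\[
\rho(N^Y)\le3\cdot88\cdot183\,d_l\,\chi_\GG(Y)+27n\eps'\le c\,d_l\,\chi_\GG(Y)+\eps.\qedhere
\]
\end{proof}

\subsection{Passage to the limit}

We use the following compactness theorem for stable convergence, see \cite{JM81} or \cite[Chapter 2]{HL15}. Let $\mathbb K$ be a Polish space. Let $(\PP^\alpha)$ be a net of probability measures on $\Omega\times\mathbb K$ whose first marginals equal $\PP$ and whose second marginals form a tight family. Then there are a subnet and a probability measure $\bar\PP$ with first marginal $\PP$ such that
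\begin{equation}\label{eq:stable}
\int g\,\ud\PP^\alpha\longrightarrow\int g\,\ud\bar\PP
\end{equation}
for every bounded measurable $g$ that is continuous in its second argument.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $S_0=0$. Let $\mathcal P$ be the set of $\nu\in L(S,\FF)$ for which $1+\nu\cdot S$ is a non-negative supermartingale.

\emph{Step 1: discretisation.} Consider triples $\alpha=(n,\mathcal C,\mathcal V)$, where $n\ge1$ is an integer and $\mathcal C\subseteq\F$ and $\mathcal V\subseteq\mathcal P$ are finite sets. They form a directed set under the componentwise order.

Fix $\alpha$ and put $m=d+|\mathcal V|$. For $\nu\in\mathcal V$, use \ref{P3} to choose $\nu^\alpha\in\E$ with $\|(\nu-\nu^\alpha)\cdot S\|\le1/(mn)$. Let $b\ge n$ be a bound for all the $|\nu^\alpha|$. Choose a finite grid $\pi\subseteq\DD$ that contains the points $kT2^{-n}$ and all times used in the $\nu^\alpha$. Then choose increasing finite sigma-algebras $\G_t\subseteq\F_t$, $t\in\pi$, and a $\GG$-adapted process $S^\alpha$ with $S^\alpha_0=0$. We require that $\mathcal C\cap\F_t\subseteq\G_t$, that each $\nu^\alpha$ is $\GG$-predictable, and that, with $Y^\nu_t=\EE[(\nu\cdot S)_t\mid\G_t]$,
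\begin{equation}\label{eq:close}
\EE\Big[2\wedge\sum_{t\in\pi}\Big(4b\,|S^\alpha_t-S_t|+2\sum_{\nu\in\mathcal V}|Y^\nu_t-(\nu\cdot S)_t|\Big)\Big]\le\frac1{mn}.
\end{equation}
This is possible because simple random variables approximate $S_t$ in probability and $(\nu\cdot S)_t$ in $L^1$. For $\GG$-predictable $\mu$ with $|\mu|\le2b$ and for $\nu\in\mathcal V$, it follows that
\begin{equation}\label{eq:chidisc}
\chi_\GG(\mu\cdot S^\alpha)\le\chi(\mu\cdot S)+\frac1{mn},\qquad\chi_\GG(Y^\nu-\nu^\alpha\cdot S^\alpha)\le\frac2{mn}.
\end{equation}

Apply Proposition \ref{prop:tree} with $\eps=1/n$, $Z^1=S^\alpha$ and $Z^2=(S^\alpha,(Y^\nu)_{\nu\in\mathcal V})$, so that $d_1=d$ and $d_2=m$. Let $N^\alpha$ be the $\R^d$-valued martingale associated with $S^\alpha$. A fixed $\mu\in\E$ is $\GG$-predictable and bounded by $b$ for all large $\alpha$. Therefore
\begin{equation}\label{eq:pre1}
\limsup_\alpha\rho(\mu\cdot N^\alpha)\le c\,d\,\chi(\mu\cdot S).
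\end{equation}
Now fix also $\nu\in\mathcal P$. For large $\alpha$, the process $1+Y^\nu$ is defined and is a non-negative $\GG$-supermartingale, so $1+N^{Y^\nu}\ge0$. Hence the negative part of $1+\mu\cdot N^\alpha$ is bounded by the modulus of
\[
N^{Y^\nu}-\mu\cdot N^\alpha=N^{Y^\nu-\nu^\alpha\cdot S^\alpha}+(\nu^\alpha-\mu)\cdot N^\alpha .
\]
We estimate $\rho$ for the two terms by \eqref{eq:chidisc} and Proposition \ref{prop:tree} e), with $l=2$ and $l=1$ respectively. The first bound is $(2c+1)/n$, and the second is $c\,d\,\chi((\nu-\mu)\cdot S)+(2c+1)/n$. By Lemma \ref{lem:elem} i),
\begin{equation}\label{eq:pre2}
\limsup_\alpha\EE\Big[1\wedge\sup_t\big((1+\mu\cdot N^\alpha)_t^-\big)^2\Big]\le10\,c\,d\,\chi\big((\nu-\mu)\cdot S\big).
\end{equation}

\emph{Step 2: compactness.} Put
\[
\lambda^\alpha_t=t+\tr\langle N^\alpha\rangle_t,\qquad\gamma^\alpha_r=T\wedge\inf\{t:\lambda^\alpha_t\ge r\},\qquad X^\alpha=N^\alpha_{\gamma^\alpha},\qquad A^\alpha=\langle N^\alpha\rangle_{\gamma^\alpha}.
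\]
The processes $X^\alpha$ and $X^\alpha(X^\alpha)^\top-A^\alpha$ are continuous martingales for $(\B_{\gamma^\alpha_r})_{r\ge0}$, and the entries of $A^\alpha$ are $1$-Lipschitz. By the Burkholder--Davis--Gundy inequality, $\EE|X^\alpha_r-X^\alpha_u|^4$ is at most a constant times $|r-u|^2$, uniformly in $\alpha$. So the laws of $(X^\alpha,A^\alpha,(\lambda^\alpha_t)_{t\in\DD})$ are tight on
\[
\mathbb K=C(\R_+,\R^d)\times C(\R_+,\R^{d\times d})\times\{\lambda\in[0,\infty]^\DD:\lambda\text{ increasing}\},
\]
whose last factor is compact. Let $\PP^\alpha$ be the joint law of $\omega$ and this triple. Pass to a subnet that satisfies \eqref{eq:stable}, and denote the coordinates of $\mathbb K$ by $(X,A,\lambda)$.

By \eqref{eq:pre1} and \ref{P2},
\[
\limsup_\alpha\PP^\alpha(\lambda_T>T+dR^2)\le c\,d\sum_{i=1}^d\chi(S^i/R)\longrightarrow0\qquad\text{as }R\to\infty.
\]
Hence $\lambda_T<\infty$ $\bar\PP$-a.s. Multiplying by continuous cut-off functions of $\lambda_T$, we also see that \eqref{eq:stable} holds for bounded $g$ that are continuous in the second argument only on $\{\lambda_T<\infty\}$.

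Consequently the following hold $\bar\PP$-a.s. The paths $X$, $A$ and $\lambda$ start at zero, the entries of $A$ are $1$-Lipschitz, $X$ and $A$ are constant after $\lambda_T$, and
\begin{equation}\label{eq:ident}
\lambda_t=t+\tr A_{\lambda_t},\qquad X_{\lambda_t}=S_t,\qquad t\in\DD.
\end{equation}
For the last identity take $g=1\wedge|X_{\lambda_t}-S_t|$ and use \eqref{eq:close} and Proposition \ref{prop:tree} b).

\emph{Step 3: the filtration and the time-change.} Let $\Hh^0_r$ be generated by
\begin{equation}\label{eq:gen}
X_u,\ A_u\quad(u\le r)\qquad\text{and}\qquad\ind_F\,(r-\lambda_t)^+\quad(t\in\DD,\ F\in\F_t).
\end{equation}
These sigma-algebras increase with $r$. Let $\HH$ be their usual augmentation. Each $\lambda_t$ is an $\HH$-stopping time, and $\F_t\subseteq\Hh_{\lambda_t}$.

Let $\Psi$ be a bounded continuous function of finitely many of the variables \eqref{eq:gen}. For large $\alpha$, each of the variables $\ind_F(r-\lambda^\alpha_t)^+$ involved is $\B_t$-measurable and vanishes outside $\{t\le\gamma^\alpha_r\}$. It is therefore $\B_{\gamma^\alpha_r}$-measurable. So $\int\Psi\,(X_{r'}-X_r)\,\ud\PP^\alpha=0$ for $r'>r$, and the same holds with $XX^\top-A$ in place of $X$. By the uniform moment bounds these identities pass to the limit. Thus $X$ is a continuous martingale for $(\Hh^0_r)$, hence for $\HH$, and $\langle X\rangle=A$.

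For $\mu=\xi\ind_F\ind_{(s,t]}\in\E$ put $L^\mu=\ind_F\,\xi^\top(X_{\cdot\wedge\lambda_t}-X_{\cdot\wedge\lambda_s})$, and extend this linearly to $\E$. The bracket $\langle L^\mu\rangle_\infty$ is a finite linear combination, with $\F$-measurable coefficients, of entries of the matrices $A_{\lambda_t}$. For fixed $\omega$, both this expression and $\sup_r(1+L^\mu_r)^-$ are continuous on $\{\lambda_T<\infty\}$. So \eqref{eq:pre1} and \eqref{eq:pre2} give, for $\mu\in\E$ and $\nu\in\mathcal P$,
\begin{equation}\label{eq:lim}
\rho(L^\mu)\le c\,d\,\chi(\mu\cdot S),\qquad\EE\Big[1\wedge\sup_r\big((1+L^\mu_r)^-\big)^2\Big]\le10\,c\,d\,\chi\big((\nu-\mu)\cdot S\big).
\end{equation}

Apply the first inequality to $\mu=e_i\ind_{(t,s]}$, where $e_i$ is a unit coordinate vector, and let $s\downarrow t$ in $\DD$. By \ref{P2} and \eqref{eq:ident}, $\lambda$ is a.s.\ right-continuous on $\DD$. It therefore extends to a right-continuous family $(\Lambda_t)_{0\le t\le T}$ of finite stopping times. By right-continuity, \eqref{eq:ident} and the inclusion $\F_t\subseteq\Hh_{\Lambda_t}$ hold for all $t\in[0,T]$. Thus $(X,\Lambda)$ is a martingale embedding with $\Lambda_t=t+\tr C_t$. By \eqref{eq:inverse}, $L^\mu=(\mu\circ\Gamma)\cdot X$.

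\emph{Step 4: proof of i), ii) and iii).} The upper bound in \eqref{eq:main} holds on $\E$ by \eqref{eq:lim}. Both of its sides are continuous under uniformly bounded pointwise convergence of $\nu$. By \ref{P3} it holds for all bounded predictable $\nu$. For $\nu\in L(S,\FF)$, apply it to $\nu\ind_{\{|\nu|\le n\}}$ and use \ref{P1} and monotone convergence. This proves the upper bound in general, with $Q(\nu)$ possibly infinite. Applying it to $\eps\nu$ gives
\[
\bar\PP\big(Q(\nu)=\infty\big)\le c\,d\,\chi(\eps\nu\cdot S)\longrightarrow0\qquad\text{as }\eps\downarrow0.
\]
Proposition \ref{prop:easy} now completes the proof of i) and ii).

In iii) we may take $x=1$. For $\nu\in\mathcal P$ choose $\mu^n\in\E$ with $\chi((\nu-\mu^n)\cdot S)\to0$. By ii) and Lemma \ref{lem:elem} i), $L^{\mu^n}\to(\nu\circ\Gamma)\cdot X$ uniformly in probability. The second inequality in \eqref{eq:lim} then gives $1+(\nu\circ\Gamma)\cdot X\ge0$. Conversely, a non-negative local martingale is a supermartingale, and optional sampling in \eqref{eq:cov} shows that $\nu\in\mathcal P$.

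\emph{Step 5: proof of iv).} For $s\in\DD$ let $w^s=(X_{\cdot\wedge\lambda_s},A_{\cdot\wedge\lambda_s},\lambda_{\cdot\wedge s})$ and $\mathcal K_s=\F_s\vee\sigma(w^s)$. Let $\zeta$ be bounded and $\F$-measurable, let $F\in\F_s$, and let $\psi$ be bounded and continuous. In the approximating model $w^s$ is $\B_s$-measurable. So Proposition \ref{prop:tree} a) gives
\[
\int\big(\zeta-\EE[\zeta\mid\F_s]\big)\ind_F\,\psi(w^s)\,\ud\PP^\alpha=0
\]
as soon as $s\in\pi$. In the limit we obtain $\EE[\zeta\mid\mathcal K_s]=\EE[\zeta\mid\F_s]$.

Let $t<s$, so that $\Lambda_t<\lambda_s$. A set $G\in\hat\Hh_t$ is the union over rational $r$ of the sets $G\cap\{\Lambda_t<r\}\cap\{r\le\lambda_s\}$. Up to a null set, $G\cap\{\Lambda_t<r\}$ belongs to $\Hh^0_r$. On $\{r\le\lambda_s\}$, every variable in \eqref{eq:gen} agrees with a $\mathcal K_s$-measurable one. Hence $\hat\Hh_t\subseteq\mathcal K_s$ up to null sets, and
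\[
\EE[\zeta\mid\hat\Hh_t]=\EE\big[\EE[\zeta\mid\F_s]\mid\hat\Hh_t\big].
\]
Letting $s\downarrow t$ gives $\EE[\zeta\mid\hat\Hh_t]=\EE[\zeta\mid\F_t]$ for $t<T$. For $t=T$ this identity is trivial.
\end{proof}

In dimension one we obtain the announced strengthening of Monroe's theorem.

\begin{corollary}\label{cor:BM}
Every real semimartingale $S$ on $[0,T]$ has an embedding $(W,\Lambda)$, with $W$ an $\HH$-Brownian motion, such that
\[
L(S,\FF)=\Big\{\nu\ \FF\text{-predictable}:\ \int_0^T\nu_t^2\,\ud\Lambda_t<\infty\ \text{a.s.}\Big\}.
\]
On this whole space, \eqref{eq:intro} and \eqref{eq:main} hold.
\end{corollary}

\begin{proof}
Take $(X,\Lambda)$ from Theorem \ref{thm:main} and continue $X$ after $\Lambda_T$ by an independent Brownian motion. Let $\sigma_u=\inf\{r:\langle X\rangle_r>u\}$. By the Dambis--Dubins--Schwarz theorem, $W=X_\sigma$ is a Brownian motion for $\Hh'_u=\Hh_{\sigma_u}$, and $X=W_{\langle X\rangle}$. Since $\{C_t\le u\}=\{\Lambda_t\le\sigma_u\}$, each $C_t$ is an $\HH'$-stopping time and $\F_t\subseteq\Hh'_{C_t}$. Thus $(W,C)$ is a martingale embedding with the same functional $Q$. Apply Proposition \ref{prop:easy}, and rename $C$ and $\HH'$ as $\Lambda$ and $\HH$.
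\end{proof}

For a single centred law, Rost's embedding minimises the expectation of all increasing concave functions of the stopping time, see, e.g., \cite{BCH17}. Up to a constant, our clock has this property for all stochastic integrals simultaneously.

\begin{corollary}\label{cor:short}
Let $Q$ belong to the embedding of Theorem \ref{thm:main}, and let $Q'$ belong to any martingale embedding of $S$. For every $\FF$-predictable $\nu$ and every continuous increasing concave $\varphi:[0,\infty]\to[0,\infty]$ with $\varphi(0)=0$,
\[
\EE\big[\varphi(Q(\nu))\big]\le\tfrac52\,c\,d\;\EE\big[\varphi(Q'(\nu))\big].
\]
\end{corollary}

\begin{proof}
For bounded $\nu$ and $\varphi(z)=a\wedge z$, apply \eqref{eq:main} and Proposition \ref{prop:easy} to $\nu/\sqrt a$. A general $\varphi$ is an increasing limit of positive linear combinations of such functions. Monotone convergence in $\varphi$ and in the truncations of $\nu$ gives the claim.
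\end{proof}

\subsection{The dependence on the dimension}

\begin{theorem}\label{thm:sharp}
For every $d\ge5$ there is a bounded $\R^d$-valued martingale $S$ such that every martingale embedding of $S$ satisfies
\[
\delta:=\sup\big\{\EE[1\wedge Q(\nu)]:\ \nu\text{ a deterministic step function with }\chi(\nu\cdot S)\le4/d\big\}\ge\tfrac1{40}.
\]
In particular, the constant $c\,d$ in \eqref{eq:main} cannot be replaced by one smaller than $d/160$.

Moreover, there is a countable family of bounded martingales with the following property. For any martingale embeddings of its members with a common filtration and time-change, there are deterministic step functions $\nu^n$, each involving finitely many members, such that $\|\nu^n\cdot S\|\to0$ while $Q(\nu^n)$ does not tend to $0$ in probability.
\end{theorem}

\begin{proof}
Let $n=8d^3$ and $t_k=kT/n$. Let $i_1,\dots,i_n$ be independent and uniform on $\{1,\dots,d\}$. In the filtration in which $i_k$ is revealed at time $t_k$, consider the martingale
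\[
S^j_t=\sum_{k:\,t_k\le t}\big(\ind_{\{i_k=j\}}-1/d\big),\qquad1\le j\le d.
\]
Fix a martingale embedding. On the $k$-th period $[\Lambda_{t_{k-1}},\Lambda_{t_k}]$, the continuous process $P^j=1/d+X^j-X^j_{\Lambda_{t_{k-1}}}$ moves from $1/d$ to $\ind_{\{i_k=j\}}$. For $j\ge2$ let $B_{k,j}$ be the event that $P^j\ne P^1$ at some time in this period.

For $\nu=R(e_j-e_1)\ind_{(t_{k-1},t_k]}$, the integral $\nu\cdot S$ vanishes unless $i_k\in\{1,j\}$. So $\chi(\nu\cdot S)\le4/d$ for every $R>0$. Since $Q(\nu)>0$ a.s.\ on $B_{k,j}$, letting $R\to\infty$ gives
\begin{equation}\label{eq:low1}
\bar\PP(B_{k,j})\le\delta.
\end{equation}
For a constant $\nu=\xi/\sqrt{dn}$ with $\xi\in\{\pm1\}^d$, every $(K\nu\cdot S)_T$ with $|K|\le1$ is centred and has variance at most $1/d$. So again $\chi(\nu\cdot S)\le4/d$. Averaging over $\xi$ and using Lemma \ref{lem:elem} iii), we get
\begin{equation}\label{eq:low2}
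\bar\PP(\tr C_T>dn)\le4\delta.
\end{equation}

We now define an $\HH$-predictable strategy $H$ in $X$, period by period. In the $k$-th period let $G$ be the event that $P^1$ reaches $4/d$. Hold $d/4$ units of $X^1$ until this happens or the period ends. Since $i_k=1$ implies $G$, the gain is $\ind_G-\frac14$.

In addition, for $j\ge2$, buy one unit of $X^j$ at the time $\inf\{r:P^j_r\ne P^1_r\}$, provided this comes before $P^1$ reaches $4/d$ and before the period ends. Hold it to the end of the period. At the time of purchase $P^j=P^1<4/d$, so the gain is at least $\ind_{\{i_k=j\}}-4/d$. A purchase is made only on $B_{k,j}$. Outside $G$ we have $i_k\ne1$, and the asset $j=i_k$ is bought.

Adding up over all periods gives the pathwise bound
\[
(H\cdot X)_\infty\ge\frac{3n}4-\frac4d\sum_{k,j}\ind_{B_{k,j}}.
\]
By \eqref{eq:low1} and Markov's inequality, $(H\cdot X)_\infty\ge n/2$ with probability at least $1-16\delta$.

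On the other hand $|H|^2\le d^2$, so $\langle H\cdot X\rangle_\infty\le d^2\tr C_T$. Stop $H\cdot X$ when its bracket exceeds $d^3n$, and use Chebyshev's inequality and \eqref{eq:low2}. The same event then has probability at most $4\delta+4d^3/n=4\delta+\frac12$. Hence $\delta\ge1/40$.

For the last statement, take independent copies of these martingales, one for each $d\ge5$, in their joint filtration. The estimates above remain valid. They give integrands $\nu^d$ with $\chi(\nu^d\cdot S)\le4/d$ and $\EE[1\wedge Q(\nu^d)]\ge1/41$.
\end{proof}

\section{Application to utility maximisation}\label{S4}

\subsection{The optimisation problem in calendar time}

Assume now that $\F_0$ is trivial. The market consists of a bond with constant price $1$ and $d$ stocks with price process $S$. Let $U:(0,\infty)\to\R$ be strictly increasing, concave and differentiable, and put $U(0)=U(0+)$. For a fixed initial wealth $x>0$ define
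\[
\A_\FF=\{\nu\in L(S,\FF):\ V^\nu:=x+\nu\cdot S\ge0\},\qquad J(\nu)=\EE[U(V^\nu_T)].
\]
An expectation is read as $-\infty$ if the negative part is not integrable.

\begin{assumption}\label{ass}
There are $\nu^*\in\A_\FF$, with wealth $V^*=V^{\nu^*}$, and a non-negative c\`adl\`ag adapted process $Y$ with the following properties. We have $V^*_T>0$, $U(V^*_T)$ is integrable, and $Y_T=U'(V^*_T)$. The process $YV^*$ is a martingale, and $YV^\nu$ is a supermartingale for every $\nu\in\A_\FF$.
\end{assumption}

By concavity, $\nu^*$ then maximises $J$. By \cite[Theorem 2.2]{KS99}, Assumption \ref{ass} holds under the following standard conditions: $S$ has an equivalent local martingale measure, $\sup_{\A_\FF}J<\infty$, and $U$ is strictly concave and continuously differentiable with
\[
U'(0+)=\infty,\qquad U'(\infty)=0,\qquad\limsup_{z\to\infty}zU'(z)/U(z)<1.
\]
The power and logarithmic utilities satisfy these conditions on $U$.

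\subsection{The optimisation problem in business time}

Given an embedding $(X,\Lambda)$ of $S$, we consider the continuous market with price $S_0+X$, filtration $\HH$ and horizon $\Lambda_T$. Put
\[
\tilde\A_\HH=\{\tilde\nu\in L(X,\HH):\ \tilde V^{\tilde\nu}:=x+\tilde\nu\cdot X\ge0\},\qquad J_\HH(\tilde\nu)=\EE\big[U(\tilde V^{\tilde\nu}_{\Lambda_T})\big].
\]
In contrast to \cite{DHKV24}, we do not require $\tilde\nu$ to be constant on the intervals $[\Lambda_{t-},\Lambda_t]$. For a given embedding the two problems can have different values.

\begin{example}\label{ex:gap}
Let $X_r=W_r+\theta r$ with a constant $\theta\ne0$, let $\Lambda_t=t+\ind_{\{t\ge T/2\}}$, and let $S=X_\Lambda$ in its natural filtration. Take $U=\log$. An investor with non-negative wealth holds no stock over the Gaussian jump, so $\sup J=\log x+\theta^2T/2$. In the filtration of $W$, the value in business time is $\log x+\theta^2(T+1)/2$. More information cannot lower this value, so equality requires a different way of filling in the jump.
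\end{example}

\begin{theorem}\label{thm:utility}
Under Assumption \ref{ass} there is an exact embedding $(X,\Lambda)$ of $S$ such that $\Lambda$ is strictly increasing, every $\FF$-martingale is an $\hat\HH$-martingale, and the following hold.
\begin{enumerate}[label=\roman*)]
\item An $\FF$-predictable $\nu$ belongs to $\A_\FF$ if and only if $\nu\circ\Gamma\in\tilde\A_\HH$. In that case $J(\nu)=J_\HH(\nu\circ\Gamma)$.
\item There is a strictly positive $\HH$-local martingale $\tilde Y$ with $Y=\tilde Y_\Lambda$, such that $\tilde Y\tilde V^{\tilde\nu}$ is a local martingale for every $\tilde\nu\in\tilde\A_\HH$.
\item We have $X=M+\int\ud\langle M\rangle\,\theta$ for a continuous local martingale $M$ and some $\theta\in L(M,\HH)$.
\item The strategy $\nu^*\circ\Gamma$ is optimal in business time, and
\begin{equation}\label{eq:equal}
\sup_{\nu\in\A_\FF}J(\nu)=\sup_{\tilde\nu\in\tilde\A_\HH}J_\HH(\tilde\nu).
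\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: change of measure and of num\'eraire.} The martingale $YV^*$ has a strictly positive terminal value, so $V^*$ and $V^*_-$ are strictly positive. As in \cite{KS06}, we use $V^*$ as num\'eraire. Put
\[
\frac{\ud\QQ}{\ud\PP}=\frac{Y_TV^*_T}{xY_0},\qquad\beta=\frac x{V^*},\qquad P=(1,S).
\]
Then $\QQ\sim\PP$, and $\beta V^\nu$ is a non-negative $\QQ$-supermartingale for every $\nu\in\A_\FF$. In particular so is $\beta$.

Apply Theorem \ref{thm:main} under $\QQ$ to the $(d+1)$-dimensional semimartingale $\beta P$. We obtain $\bar\QQ$, $\HH$, a strictly increasing $\Lambda$, and a continuous $\bar\QQ$-local martingale $\tilde P$, stopped at $\Lambda_T$, with $\tilde P_\Lambda=\beta P$. Let $Z$ be its first coordinate. By Theorem \ref{thm:main} iii), $Z\ge0$. A non-negative local martingale is absorbed at zero, and $Z_{\Lambda_T}=\beta_T>0$, so $Z>0$ throughout. Define $X$ and $\bar\PP$ by
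\[
(1,S_0+X)=\tilde P/Z,\qquad\ud\bar\PP=\frac{\ud\PP}{\ud\QQ}\,\ud\bar\QQ.
\]
Then $\bar\PP\sim\bar\QQ$ has first marginal $\PP$, and $(X,\Lambda)$ is an embedding of $S$. The density is $\F$-measurable, so Bayes' formula and Theorem \ref{thm:main} iv) show that $\FF$-martingales are $\hat\HH$-martingales under $\bar\PP$ too.

\emph{Step 2: exactness and admissibility.} Let $\nu\in L(S,\FF)$, $V=x+\nu\cdot S$ and $\vartheta=(V_--\nu^\top S_-,\nu)$. Then $V=x+\vartheta\cdot P=\vartheta^\top P$ and $V_-=\vartheta^\top P_-$. By Lemma \ref{lem:num}, $\beta V=x+\vartheta\cdot(\beta P)$. The embedding of $\beta P$ is exact, so
\[
G=x+(\vartheta\circ\Gamma)\cdot\tilde P
\]
is well defined, and $G_\Lambda=\beta V$.

We claim that $G_r=\vartheta_{\Gamma_r}^\top\tilde P_r$ for all $r>0$. Both sides are constant after $\Lambda_T$, so let $r\le\Lambda_T$ and $t=\Gamma_r$. Then $t>0$ and $r\in[\Lambda_{t-},\Lambda_t]$. At the left end of this interval, continuity gives
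\[
G_{\Lambda_{t-}}=\beta_{t-}V_{t-}=\vartheta_t^\top\tilde P_{\Lambda_{t-}}.
\]
On $(\Lambda_{t-},\Lambda_t]$ the integrand $\vartheta\circ\Gamma$ equals $\vartheta_t$. The local property of It\^o integrals, applied to all intervals with rational end points, gives $G_r-G_{\Lambda_{t-}}=\vartheta_t^\top(\tilde P_r-\tilde P_{\Lambda_{t-}})$. This proves the claim.

We can therefore apply Lemma \ref{lem:num} in business time, with the factor $1/Z$. It shows that $\nu\circ\Gamma\in L(X,\HH)$ and
\[
x+(\nu\circ\Gamma)\cdot X=G/Z.
\]
Thus $(X,\Lambda)$ is exact. If $\nu\in\A_\FF$, then $\beta V$ is a non-negative $\QQ$-supermartingale. So $G\ge0$ by Theorem \ref{thm:main} iii), and $\nu\circ\Gamma\in\tilde\A_\HH$. The rest of i) follows from Proposition \ref{prop:easy}.

\emph{Step 3: the deflator.} Let $\zeta$ be the density process of $\bar\QQ$ w.r.t.\ $\bar\PP$ in $\HH$, and put $\tilde Y=Y_0\zeta Z$. By Step 1, $\zeta_{\Lambda_t}=Y_tV^*_t/(xY_0)$, and hence $\tilde Y_\Lambda=Y$. For $\tilde\nu\in L(X,\HH)$, Lemma \ref{lem:num} shows that $Z(x+\tilde\nu\cdot X)-x$ is a stochastic integral w.r.t.\ $\tilde P$. It is thus a continuous $\bar\QQ$-local martingale. So $\tilde Y(x+\tilde\nu\cdot X)$ is a $\bar\PP$-local martingale, which proves ii).

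In particular $\tilde Y$ and $\tilde YX$ are local martingales. Let $M$ be the local martingale part of $X$, and let $L$ be the continuous martingale part of $\tilde Y_-^{-1}\cdot\tilde Y$. Integration by parts gives $X=M-\langle M,L\rangle$. The Kunita--Watanabe decomposition $L=-\theta\cdot M+L'$, with $\langle M,L'\rangle=0$, then gives iii).

\emph{Step 4: optimality.} Let $\tilde\nu\in\tilde\A_\HH$ and $\tilde V=\tilde V^{\tilde\nu}$. By ii), $\tilde Y\tilde V$ is a non-negative supermartingale, so
\begin{equation}\label{eq:budget}
\EE\big[Y_T\tilde V_{\Lambda_T}\big]\le xY_0=\EE[Y_TV^*_T].
\end{equation}
By concavity,
\begin{equation}\label{eq:concave}
U(\tilde V_{\Lambda_T})\le U(V^*_T)+Y_T\big(\tilde V_{\Lambda_T}-V^*_T\big).
\end{equation}
Hence $J_\HH(\tilde\nu)\le J(\nu^*)=J_\HH(\nu^*\circ\Gamma)$, and iv) follows.
\end{proof}

For $d=1$, the Dambis--Dubins--Schwarz theorem turns iii) into
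\[
S_t=S_0+W_{\Lambda'_t}+\int_0^{\Lambda'_t}\tilde\theta_u\,\ud u,\qquad\Lambda'=\langle M\rangle_\Lambda,
\]
where $\tilde\theta$ is the time-change of $\theta$. So the form of the price considered in \cite{DHKV24} is no restriction under Assumption \ref{ass}, once the clock may depend on $W$ and jump infinitely often.

The dual optimiser $Y$ is a local martingale when prices are continuous \cite{LZ07}, but this can fail in the presence of jumps \cite[Section 5]{KS99}. Part ii) shows that it is nevertheless the time-change of a local martingale deflator of a continuous market.

\subsection{Return to the original problem}

Any solution of the continuous problem gives back the optimal wealth in calendar time.

\begin{corollary}
In the setting of Theorem \ref{thm:utility}, let $U$ be strictly concave and let $\tilde\nu$ maximise $J_\HH$ over $\tilde\A_\HH$. Then $\tilde\nu\cdot X=(\nu^*\circ\Gamma)\cdot X$. In particular $\tilde V^{\tilde\nu}_\Lambda=V^*$.
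\end{corollary}

\begin{proof}
Optimality forces equality in \eqref{eq:budget} and \eqref{eq:concave}. By strict concavity, $\tilde V^{\tilde\nu}_{\Lambda_T}=V^*_T$. Equality in \eqref{eq:budget} makes $\tilde Y\tilde V^{\tilde\nu}$ a uniformly integrable martingale, with terminal value $Y_TV^*_T$. The same is true for $\nu^*\circ\Gamma$. Since $\tilde Y>0$, the two wealth processes agree.
\end{proof}

\paragraph{Conclusion.}
Every finite-dimensional semimartingale on $[0,T]$ has a continuous martingale embedding for which the change of variable formula holds on the whole space of integrands. The constant in the accompanying estimate grows linearly with the dimension, and this order is optimal. Under Assumption \ref{ass}, it follows that a utility maximisation problem with jumps is equivalent to one in a continuous market.

Our embeddings come from a compactness argument, and the one in Section \ref{S4} is built from the optimiser. We therefore do not obtain closed formulas for optimal strategies. It would be useful to construct exact embeddings explicitly for concrete models such as L\'evy processes.

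\appendix
\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:elem}.}\\
i) The first inequality follows from $\langle L+L'\rangle\le2\langle L\rangle+2\langle L'\rangle$. Let $\sigma=\inf\{r:\langle L\rangle_r\ge1\}$. Then $\EE[L_\sigma]=0$, $\EE[L_\sigma^2]=\rho(L)$ and $\PP(\sigma<\infty)\le\rho(L)$. Doob's inequality gives $\EE[1\wedge\sup_rL_r^2]\le4\rho(L)+\rho(L)$. Taylor's formula gives $|1-\EE[e^{\mathrm{i}L_\infty}]|\le\frac12\rho(L)+2\rho(L)$.

If $L$ is bounded, let $\tau$ be the first time at which $|L|=1$. Then
\[
\rho(L)\le\EE[L_\tau^2]+\PP(\tau<\infty)\le2\EE|L_\tau|\le2\EE|L_\infty|.
\]
ii) Let $(u,u')$ be either $(a,a')$ or $(a',a)$. Let $I_k$ be the indicator of $\{\sum_{j<k}u_j\le1\}$, which is $\G_{k-1}$-measurable. Then $\EE[\sum_kI_ku_k']=\EE[\sum_kI_ku_k]\le2\EE[1\wedge\sum_ku_k]$. It remains to note that
\[
1\wedge\sum_ku_k'\le\sum_kI_ku_k'+\ind_{\{\sum_ku_k>1\}}.
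\]
iii) By monotonicity we may scale $\Sigma$ down so that $m=\tr\Sigma\le1$. The variable $z=\xi^\top\Sigma\xi$ has mean $m$ and second moment $m^2+2\sum_{i\ne j}\Sigma_{ij}^2\le3m^2$. Since $1\wedge z\ge z-z^2/4$, we get $\EE[1\wedge z]\ge m-\frac34m^2\ge m/4$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:num}.}\\
Since $\Delta V=\vartheta^\top\Delta P$, we have $\vartheta^\top P_-=V_-$, which is locally bounded. Integration by parts gives
\[
\beta P=\beta_0P_0+\beta_-\cdot P+P_-\cdot\beta+[\beta,P].
\]
By the standard rules of vector stochastic integration \cite{SC02}, $\vartheta$ is integrable w.r.t.\ each of the last three terms. The integrals are $\beta_-\cdot V$, $V_-\cdot\beta$ and $[\beta,V]$, and their sum is $\beta V-\beta_0x$.\qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:easy}.}\\
For $r>\Lambda_T$ we have $\nu_{\Gamma_r}=\nu_T$, which is $\Hh_{\Lambda_T}$-measurable. If $\nu=\xi\ind_F\ind_{(s,t]}$, then by \eqref{eq:inverse} $\nu\circ\Gamma=\xi\ind_F\ind_{(\Lambda_s,\Lambda_t]}$ on $(0,\Lambda_T]$, with $F\in\Hh_{\Lambda_s}$. So predictability and \eqref{eq:cov} hold on $\E$. By dominated convergence and \ref{P3} they hold for all bounded predictable $\nu$. Predictability extends to all $\nu$ by truncation.

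Suppose that $\nu\circ\Gamma\in L(X,\HH)$, and put $G=(\nu\circ\Gamma)\cdot X$ and $\nu^n=\nu\ind_{\{|\nu|\le n\}}$. For $n\ge m$ and any $\FF$-predictable $K^{n,m}$ bounded by $1$, the bounded case gives
\[
\big(K^{n,m}(\nu^n-\nu^m)\cdot S\big)_T=\Big(\big((K^{n,m}\ind_{\{m<|\nu|\le n\}})\circ\Gamma\big)\cdot G\Big)_{\Lambda_T}.
\]
By dominated convergence this tends to $0$ in probability as $m\to\infty$. So $(\nu^n\cdot S)$ is a Cauchy sequence, and $\nu\in L(S,\FF)$ by \ref{P2}. Passing to the limit gives \eqref{eq:cov}.

Finally let $X$ be a local martingale. By \eqref{eq:inverse}, $\ud C$ is the image of $\ud\langle X\rangle$ under $\Gamma$. Hence
\[
Q(\nu)=\int_0^{\Lambda_T}\nu_{\Gamma_r}^\top\,\ud\langle X\rangle_r\,\nu_{\Gamma_r},
\]
and a.s.\ finiteness of this integral is the condition for It\^o integrability. For $|K|\le1$, apply Lemma \ref{lem:elem} i) to $L=((K\nu)\circ\Gamma)\cdot X$. Here $L_\infty=(K\nu\cdot S)_T$ and $\langle L\rangle_\infty\le Q(\nu)$, which gives the stated bound for $\chi(\nu\cdot S)$.\qed

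\end{document}
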